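# Limit Theorems and a Critical Degree for U-statistics whose Variance is Stable under Contamination

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Central limit theorems for a U-statistic whose degree $m$ grows with the sample size $n$ usually rest on a bound for the kernel that makes the first-order projection dominant. We replace such bounds by one condition: contaminating the sampling distribution by a fixed fraction should inflate the variance by at most a constant factor. Each kernel must be bounded, but the bound may grow at any rate. Under this condition the central limit theorem breaks down at degrees of order exactly $(n\log^2 n)^{1/3}$. Below a small multiple of this degree, every such U-statistic is asymptotically normal, also after studentization. For degrees of larger order, every law with mean zero and variance at most one occurs as a limit. The first-order projection dominates when $m=o(n^{1/3})$, but once $m/n^{1/3}\to\infty$ all Hoeffding terms of fixed order can be negligible. There is thus a range in which normality is automatic and linearization fails. For $m^3=o(n\log^2n)$ we also prove a functional central limit theorem, assuming convergent covariances and polynomial covering and bracketing conditions.

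Keywords: U-statistic, infinite-degree U-process, functional central limit theorem, jackknife, Stein's method.

## 1 Introduction

Since Hoeffding (1948), the standard way to prove that a U-statistic is asymptotically normal has been to compare it with a sum of independent variables. Frees (1989) carried this argument over to kernels whose degree increases with the sample size, and Heilig and Nolan (2001) made it uniform over classes of kernels. Given independent observations $X_1,\dots,X_n$ with law $P$ and a symmetric kernel $h$ of degree $m=m(n)\le n$, the *infinite-degree U-statistic* is

$$U_{n,m}h=\binom nm^{-1}\sum_{i_1<\dots<i_m}h(X_{i_1},\dots,X_{i_m}).$$

The central question of the theory is how fast $m$ may grow.

The available answers depend on the size of the kernel. Heilig and Nolan balance $m$ against an envelope. The sharpest later results reach $m=o(n)$ when the kernel is comparable to its own first-order projection (Peng, Coleman and Mentch, 2022; Minsker, 2023; Ritzwoller and Syrgkanis, 2026). A kernel, however, is only a device for writing down an unbiased estimator. A well-behaved parameter can have a kernel that is exponentially large in $m$, and these criteria then stop at $m=O(\log n)$.

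We ask what can be said with no quantitative information about the kernel. Some hypothesis is needed even for fixed $m$, because degenerate kernels give chi-squared limits and rare events give Poisson limits. These two failures have a feature in common: a small contamination of $P$ changes the order of magnitude of the variance. We show that for a wide range of degrees this is the only way in which normality can fail.

Suppose that the kernels are bounded, by constants that may grow arbitrarily fast. Suppose also that, for a fixed $\varepsilon>0$, the variance of $U_{n,m}h$ under every law $(1-\varepsilon)P+\varepsilon R$ is at most a constant times its variance under $P$. Put

$$m_n^*=(n\log^2n)^{1/3}.$$

Our results give three regimes.

1. If $m\ll n^{1/3}$, the standardized statistic is asymptotically normal and is equivalent to its first-order projection.
2. If $n^{1/3}\ll m\ll m_n^*$, it is still asymptotically normal, although every Hoeffding term of fixed order may carry a vanishing share of the variance.
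3. If $m\gg m_n^*$, its limit may be any law with mean zero and variance at most one.

In the first two regimes we also obtain a consistent variance estimator and, under entropy conditions, a functional limit theorem.

Section 2 contains the notation and the statements, and Section 3 an example. Section 4 collects the inequalities we need. The limit theorems are proved in Section 5, and the statistics that violate them are constructed in Section 6. Some calculations are left to the Appendix.

## 2 Notation

The observations take values in an arbitrary measurable space. We use linear functional notation for integrals. The symbols $\mathbb P_Q$ and $\mathrm{Var}_Q$ refer to observations with law $Q$. We drop the subscript when $Q=P$, and $\|\cdot\|_p$ is the corresponding $L^p$ norm. The variable $\xi$ is standard normal and independent of everything else. The Wasserstein distance $d_W(Y,\xi)$ is the supremum of $|\mathbb Pg(Y)-\mathbb Pg(\xi)|$ over 1-Lipschitz $g$. Throughout,

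$$\gamma=(m^3/n)^{1/2}.$$

**Functionals** A *functional of degree $m$* is a map $\theta(Q)=Q^mh$, defined for all probability measures $Q$, where $h$ is bounded, measurable and symmetric. It is then also a functional of every larger degree.

A bounded symmetric statistic is determined by its expectations (Halmos, 1946). To see this, take $Q=\sum_i w_i\delta_{x_i}$ and read off the coefficient of $w_1\cdots w_n$. We may therefore write $U_n\theta$ for $U_{n,m}h$. We often use the following consequence.

(F) *Suppose a symmetric function of $n$ observations is a sum of bounded functions, each involving at most $m\le n$ of them. Then its expectation $\psi(Q)$ is a functional of degree $m$, and the function equals $U_n\psi$.*

**Hoeffding decomposition** The projected kernels at $P$ are

$$h_{(j)}(x_1,\dots,x_j)=(\delta_{x_1}-P)\times\dots\times(\delta_{x_j}-P)\times P^{m-j}h.$$

They satisfy

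$$\theta(Q)=\sum_{j=0}^m\binom mjQ^jh_{(j)},\qquad U_n\theta=\sum_{j=0}^m\binom mjU_{n,j}h_{(j)}.\tag{1}$$

The terms of the second sum are orthogonal, with second moments

$$v_{n,j}=\binom mj^2\binom nj^{-1}P^jh_{(j)}^2.\tag{2}$$

Write $\sigma^2=\mathrm{Var}\,U_n\theta=\sum_{j\ge1}v_{n,j}$. When $n\ge2m$, the unbiased estimator of $\sigma^2$ is

$$\hat\sigma^2=(U_n\theta)^2-U_n(\theta^2).$$

The influence function and its standard deviation are

$$\dot\theta_y(Q)=m\big[Q^{m-1}h(y,\cdot)-Q^mh\big],\qquad \tau(\theta,Q)=\Big(\int\dot\theta_y(Q)^2\,Q(dy)\Big)^{1/2}.$$

For each $y$, the map $\dot\theta_y$ is a functional of degree $m$. Under $Q$, the first-order projection of $U_n\theta$ has variance $\tau(\theta,Q)^2/n$.

**Contamination** Fix $0<\varepsilon\le1/2$. Let $B_\varepsilon(P)$ be the set of all laws $(1-\varepsilon)P+\varepsilon R$, that is, of all probability measures $Q\ge(1-\varepsilon)P$. If $Q\in B_a(P)$, then $B_b(Q)\subset B_{a+b}(P)$. Define

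$$L(\theta)=\sup_{Q\in B_\varepsilon(P)}\tau(\theta,Q),\qquad \Lambda=\frac{L(\theta)}{\sqrt n\,\sigma}.$$

Since $\tau(\theta,Q)^2/n\le\mathrm{Var}_QU_n\theta$ for every $Q$,

$$\Lambda^2\le\sup_{Q\in B_\varepsilon(P)}\frac{\mathrm{Var}_QU_n\theta}{\mathrm{Var}_PU_n\theta}\qquad\text{and}\qquad\Lambda\le\sup_{Q\in B_\varepsilon(P)}\frac{\tau(\theta,Q)}{\tau(\theta,P)}.\tag{3}$$

By the first bound, the stability condition of the Introduction implies $\Lambda=O(1)$. By the second, boundedness of $\Lambda$ can be checked from the influence function alone.

Unless we say otherwise, $C$ denotes a constant that depends only on $\varepsilon$ and, in moment inequalities, on the order $p$ of the moment.

**Main Results** The first theorem holds for every sample size, and the size of the kernel does not enter it.

**Theorem 1 (Normal approximation)** *Let $\theta$ be a functional of degree $m\le n$ with $\sigma>0$. Then*

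$$d_W\Big(\frac{U_n\theta-\theta(P)}{\sigma},\,\xi\Big)\le C\Lambda^3\,\frac m{\sqrt n}\,e^{C\gamma}.$$

*If $n\ge2m$, then also*

$$\big\|\hat\sigma^2/\sigma^2-1\big\|_2\le C\Lambda^2\,\frac m{\sqrt n}\,e^{C\gamma}.$$

**Corollary 2 (Central limit theorem)** *There is a $c>0$, depending only on $\varepsilon$, with the following property. Let $\theta$, $P$ and the sample space vary with $n$, subject to $\sigma>0$, $\Lambda=O(1)$ and $m\le c\,m_n^*$. Then both $(U_n\theta-\theta(P))/\sigma$ and $(U_n\theta-\theta(P))/|\hat\sigma^2|^{1/2}$ converge in distribution to $\xi$.*

Indeed, for small $c$ we have $e^{C\gamma}\le n^{1/12}$, while $m/\sqrt n\le n^{-1/6}(\log n)^{2/3}$.

In the next theorem the normalizing constants are absorbed into the functionals, and $N(x,d,\mathcal T)$ denotes a covering number.

**Theorem 3 (Functional central limit theorem)** *Let $(\mathcal T,d)$ be a pseudometric space. For $t\in\mathcal T$ let $\theta_{n,t}$ be a functional of degree $m(n)$, where $m^3=o(n\log^2n)$. Put $Z_n(t)=U_n\theta_{n,t}-\theta_{n,t}(P)$. Suppose that for some constants $A$ and $V$ the following hold.*

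1. *$L(\theta_{n,t})\le A\sqrt n$ for all $n$ and $t$. This is true if $\mathrm{Var}_QU_n\theta_{n,t}\le A^2$ on $B_\varepsilon(P)$.*
2. *Under $P$, the covariances of $Z_n$ converge pointwise and $\|Z_n(s)-Z_n(t)\|_2\le d(s,t)$. Also $N(x,d,\mathcal T)\le Ax^{-V}$ for $0<x\le1$.*
3. *There are sets $\mathcal T_n\subset\mathcal T$ with at most $An^A$ points, and numbers $b_n\to0$, such that each $t$ lies within distance $b_n$ of points $t',t''\in\mathcal T_n$ for which*
$$U_n\theta_{n,t'}-b_n\le U_n\theta_{n,t}\le U_n\theta_{n,t''}+b_n\ \text{ for all samples},\qquad\theta_{n,t''}(P)-\theta_{n,t'}(P)\le b_n.$$

*Then $Z_n$ converges in distribution in $\ell^\infty(\mathcal T)$ to a centered Gaussian process with uniformly $d$-continuous paths.*

The order $m_n^*$ cannot be improved, even when $P$ asymptotically maximizes the variance among all distributions.

**Theorem 4 (Above the critical degree)** *Let $P$ be uniform on $[0,1]$ and let $m(n)\le n$. Call a law attainable if it is the limit law of $(U_n\theta_n-\theta_n(P))/\sigma$ for some functionals $\theta_n$ of degree $m(n)$ that satisfy*

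$$\sup_Q\mathrm{Var}_QU_n\theta_n\big/\mathrm{Var}_PU_n\theta_n\to1,$$

*the supremum being over all laws $Q$ on $[0,1]$.*

1. *There is an absolute constant $C_0$ such that the law of $\xi^3/\sqrt{15}$ is attainable if $m\ge C_0m_n^*$ for all large $n$.*
2. *If $m/m_n^*\to\infty$, the attainable laws are exactly those with mean zero and variance at most one.*

By Corollary 2, only the standard normal law is attainable when $m\le c\,m_n^*$. The last theorem shows that the projection method gives out earlier than this.

**Theorem 5 (The first-order projection)**

1. *For every functional of degree $m\le n$ and every $1\le j\le m$,*
$$v_{n,j}\le C(e\gamma^2)^{j-1}L(\theta)^2/n.$$
*In particular, $v_{n,1}/\sigma^2\to1$ if $\Lambda=O(1)$ and $m^3=o(n)$.*
2. *If $m\le n$ and $m^3/n\to\infty$, there are functionals of degree $m$ on finite sample spaces such that, at a distribution maximizing the variance, $v_{n,j}/\sigma^2\to0$ for every fixed $j\ge1$.*

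**Comparison of conditions** Write $\zeta_1=Ph_{(1)}^2$ and $\zeta_m=\mathrm{Var}\,h$. The usual criterion for dominance of the projection is $\zeta_m/\zeta_1=o(n)$ (Peng, Coleman and Mentch, 2022; Minsker, 2023, Theorem 3.1). It is typically verified by assuming that $|h|\le1$ and that $m\zeta_1$ stays away from zero.

Those two assumptions imply $\Lambda=O(1)$, because $\tau(\theta,Q)^2\le m\sup|h|^2$. Under them the earlier theorems allow $m=o(n)$, which ours do not. Our hypothesis, on the other hand, permits $\zeta_m/\zeta_1$ to be exponential in $m$, and it needs no separate Lindeberg condition. Theorem 4 shows that the shorter range is the necessary price.

We do not claim that stability of the variance is necessary for normality. Nor do we locate the transition between $c\,m_n^*$ and $C_0m_n^*$.

**Related work** Song, Chen and Kato (2019) and Ritzwoller and Syrgkanis (2026) give Gaussian approximations for high-dimensional U-statistics of growing degree. Minsker and Yao (2026) extend the inequalities of Heilig and Nolan for bounded Euclidean classes to $m=o(n^{1/2})$. All three control the higher-order terms through a norm of the kernel.

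The bound of van Zwet (1984) for general symmetric statistics assumes that these terms are small. The theorem of de Jong (1990) gives normality without a linear part, but for fixed degree and under a fourth moment condition. The preprint [10] obtains limit laws for growing degree when the projected kernels converge and the terms of high order are uniformly small, which excludes the situation of Theorem 5(2). The estimator $\hat\sigma^2$ is studied by Wang and Lindsay (2014), and Xu, Zhu and Shao (2024) prove its ratio consistency under structural conditions on the kernel.

Our proofs use several known ideas. Removing polynomial bias by extrapolation over subsample sizes is the higher-order jackknife (Schucany, Gray and Owen, 1971). The scale $m^3$ for polynomials observed at the points $1/j$ appears in quantum query complexity (Zhandry, 2012; Chailloux, 2019). Well-conditioned extrapolation from rounded Chebyshev-type nodes is used by Low, Kliuchnikov and Wiebe (2019). Our application of Stein's method follows the pattern of Chatterjee (2008) and Nourdin and Peccati (2009), with the jackknife identity of Efron and Stein (1981). Section 6 uses the fact that random projections of nearly orthogonal vectors look Gaussian (Diaconis and Freedman, 1984).

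## 3 Example

Let the observations lie in the unit ball of a finite-dimensional normed space, and let $\mu_Q$ be the mean of $Q$. The dimension and the norm may change with $n$ in any way. We wish to estimate $\theta(P)=F(\mu_P)$, where $F$ is a polynomial of degree $m$. Such problems arise whenever a nonlinear parameter is replaced by a polynomial approximation.

Assume that the derivative $F'$ has norm at most one on the ball of radius $2\varepsilon$ about $\mu_P$. Since

$$\dot\theta_y(Q)=F'(\mu_Q)(y-\mu_Q),$$

we have $L(\theta)\le1$. If the variance of $F'(\mu_P)X_1$ stays away from zero, then $\Lambda=O(1)$ by (3). Corollary 2 now shows that the usual normal confidence interval, based on $U_n\theta$ and $\hat\sigma^2$, is asymptotically exact for all $m\le c\,m_n^*$. This holds even in $\ell_1^N$ with $N\gg n$, where the sample mean need not be consistent.

For a process version, let $F_t$, $0\le t\le1$, be polynomials of degree $m$ with $F_t(0)=0$. Suppose that on the unit ball $\|F_t'\|\le1$ and $\|F_s'-F_t'\|\le|s-t|$. Take $m^3=O(n)$ and $\theta_{n,t}(Q)=\sqrt n\,F_t(\mu_Q)$. Condition 1 of Theorem 3 is immediate. Lemma 11(b) below gives the increment bound with $d(s,t)=C|s-t|$. Identity (5) and Lemma 9 give

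$$|U_n\theta_{n,s}-U_n\theta_{n,t}|\le C\sqrt n\,|s-t|,$$

so a grid of mesh $1/n$ satisfies condition 3. The process therefore converges whenever its covariances do.

**Comments** A one-dimensional case already shows how large the kernel can be. Let the sample space be $\{-1,1\}$ and let $F=T_m/m$, where $T_m$ is the Chebyshev polynomial. Then

$$\tau(\theta,Q)=|\sin(m\arccos\mu_Q)|\le1.$$

For odd $m$ and $\mu_P=0$ this gives $\Lambda\le1$ and $\zeta_1=m^{-2}$. But $h_{(m)}=2^{m-1}x_1\cdots x_m/m$, so $\zeta_m/\zeta_1\ge4^{m-1}$.

The same functional shows that the rate $m/\sqrt n$ in Theorem 1 is optimal for $m^3\le n$. Take $\mu_P=\cos(\pi/2m)$, so that again $\Lambda\le1$. The statistic is a function of a binomial count with variance at most $n/m^2$. With probability at least $3/4$, its standardized version therefore lies in a fixed set of $M\le5\sqrt n/m$ points. Testing against the positive part of $M^{-1}$ minus the distance to this set gives

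$$d_W\ge\big(3/4-(2\pi)^{-1/2}\big)/M.$$

## 4 Preliminaries

The first two lemmas are known. See Chen, Goldstein and Shao (2011, Lemma 2.4) and Burkholder (1973, Theorem 21.1).

**Lemma 6 (Stein's bound)** *For integrable $W$, the distance $d_W(W,\xi)$ is at most the supremum of $|\mathbb P\phi'(W)-\mathbb PW\phi(W)|$ over bounded $\phi$ such that $|\phi'|\le1$ and $\phi'$ is 2-Lipschitz.*

**Lemma 7 (Martingale inequality)** *Let $D_k$ be martingale differences with conditional variances $V_k$, and let $p\ge2$. Then*

$$\Big\|\sum D_k\Big\|_p\le C\Big\|\sum V_k\Big\|_{p/2}^{1/2}+C\Big(\sum\mathbb P|D_k|^p\Big)^{1/p}.$$

We also need Bernstein's inequality: a trigonometric polynomial $g$ of degree $k$ satisfies $\sup|g'|\le k\sup|g|$. It follows that an algebraic polynomial of degree $k$, bounded by $M$ on $[-a,a]$, has derivative at most $kM/a$ in absolute value at the origin.

**Lemma 8 (Derivative inequalities)** *For a functional $\theta$ of degree $m$,*

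$$\text{(a)}\quad\tau(\theta,P)\le\frac m\varepsilon\sup_{B_\varepsilon(P)}|\theta|,\qquad\qquad\text{(b)}\quad\sup_y|\dot\theta_y(P)|\le\frac{2m+1}{\sqrt\varepsilon}L(\theta).$$

**Proof.** (a) We may assume that $\tau=\tau(\theta,P)>0$. The function $a(y)=\dot\theta_y(P)/\tau$ has mean zero and variance one, so $R_s=(\cos s+a\sin s)^2P$ is a probability measure. The map $s\mapsto\theta((1-\varepsilon)P+\varepsilon R_s)$ is a trigonometric polynomial of degree at most $2m$. Its derivative at zero is $2\varepsilon\tau$, and Bernstein's inequality applies.

(b) Put $P_s=(1-s)P+s\delta_y$ and $g(s)=\dot\theta_y(P_s)$, a polynomial of degree at most $m$. Since $P_s\ge s\delta_y$, we have $s\,g(s)^2\le\tau(\theta,P_s)^2$. Hence the polynomial $z\,g(z^2)$ is bounded by $L(\theta)$ for $|z|\le\sqrt\varepsilon$. Its derivative at the origin is $g(0)$. □

The next lemma is proved in the Appendix.

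**Lemma 9 (Extrapolation weights)** *For $1\le m\le k$ there are real numbers $\lambda_1,\dots,\lambda_k$ such that*

$$q(0)=\sum_{j=1}^k\lambda_j\,q(1/j)\ \text{ for all polynomials $q$ of degree less than $m$},\qquad\sum_{j=1}^k|\lambda_j|\le\exp\big(2\pi\sqrt{m^3/k}\,\big).$$

## 5 Extrapolation technique

We first bound the moments of a U-statistic by the values of its expectation near $P$. We then apply this bound to the jackknife variance, which is itself a U-statistic of degree $2m$. It turns out to be nearly constant, and this forces normality.

**Lemma 10 (Domination inequality)** *Let $p\ge2$ be a power of two and let $m\le n$. There is a random element $\tilde P$ of $B_\varepsilon(P)$, the same for all functionals $\theta$ of degree $m$, such that*

$$\mathbb P|U_n\theta|^p\le e^{C\gamma}\,\mathbb P|\theta(\tilde P)|^p.$$

**Proof.** Fix a sample of size $k\ge m$. For $I\subset\{1,\dots,k\}$, let $P_I$ be the empirical measure of the observations indexed by $I$. If $|I|=j$, then $\theta(P_I)$ is $j^{-m}$ times a sum of values of $h$ over $I^m$. Sort the $m$-tuples by their pattern of ties, which is a partition $\Pi$ of $\{1,\dots,m\}$, and average over $I$. This gives

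$$\binom kj^{-1}\sum_{|I|=j}\theta(P_I)=\sum_\Pi\frac{j(j-1)\cdots(j-|\Pi|+1)}{j^m}\,H_\Pi,\tag{4}$$

where $H_\Pi$ is the average of $h$ over all $m$-tuples from $\{1,\dots,k\}$ with pattern $\Pi$.

The right side of (4) is a polynomial in $1/j$ of degree less than $m$. Its constant term comes from the partition into singletons and equals $U_k\theta$. By Lemma 9,

$$U_k\theta=\sum_{j=1}^k\lambda_j\binom kj^{-1}\sum_{|I|=j}\theta(P_I).\tag{5}$$

Choose $J$ at random with probabilities proportional to $|\lambda_j|$, and let $\hat P$ be the empirical measure of $J$ independent draws from $P$. Jensen's inequality yields

$$\mathbb P(U_k\theta)^2\le\exp\big(4\pi\sqrt{m^3/k}\,\big)\,\mathbb P\,\theta(\hat P)^2.\tag{6}$$

Now define $\theta^\varepsilon(R)=\theta((1-\varepsilon)P+\varepsilon R)$. By (1), its projected kernels are $\varepsilon^jh_{(j)}$. There are two cases.

If $k=\lfloor\varepsilon^2n\rfloor\ge m$, then $\binom kj/\binom nj\le\varepsilon^{2j}$, and (2) gives $\mathbb P(U_n\theta)^2\le\mathbb P(U_k\theta^\varepsilon)^2$. Here $\sqrt{m^3/k}\le C\gamma$.

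Otherwise take $k=m$. Then (2) gives $\mathbb P(U_n\theta)^2\le\varepsilon^{-2m}\mathbb P(U_k\theta^\varepsilon)^2$. Here $m>\varepsilon^2n$, so $\sqrt{m^3/k}=m\le\gamma/\varepsilon$.

In both cases, (6) applied to $\theta^\varepsilon$ proves the lemma for $p=2$, with $\tilde P=(1-\varepsilon)P+\varepsilon\hat P$.

To pass from $p$ to $2p$, use (F) to write $(U_n\theta)^2=U_n\psi$, where $\psi(Q)=\mathbb P_Q(U_n\theta)^2$ has degree $\min(2m,n)$. The inequality for $p$, with radius $\varepsilon/2$, gives

$$\mathbb P|U_n\theta|^{2p}\le e^{C\gamma}\,\mathbb P\,\psi(Q)^p$$

for a random $Q\in B_{\varepsilon/2}(P)$. Conditionally on $Q$, bound $\psi(Q)$ by the case $p=2$ at $Q$, again with radius $\varepsilon/2$. Jensen's inequality completes the induction. □

For a sample of size $k+1$, let $D_{k,i}\theta$ be the U-statistic computed without $X_i$, minus $U_{k+1}\theta$. These differences sum to zero over $i$. For two functionals $\theta$ and $\alpha$, define the jackknife covariance

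$$\Gamma_k(\theta,\alpha)=\sum_{i=1}^{k+1}D_{k,i}\theta\;D_{k,i}\alpha.$$

**Lemma 11 (Moment inequalities)** *Let $\theta$ and $\alpha$ have degree $m\le n$, let $k\ge n$, and let $p\ge2$ be a power of two. Then*

$$\begin{aligned}
\text{(a)}\quad&\mathbb P|D_{k,i}\theta|^p\le Ce^{C\gamma}m^{p-2}\big(L(\theta)/k\big)^p,\\
\text{(b)}\quad&\|U_n\theta-\theta(P)\|_p\le Ce^{C\gamma}L(\theta)/\sqrt n,\\
\text{(c)}\quad&\|U_n\theta-\theta(P)\|_p\le Ce^{C\gamma}(m/\sqrt n)\sup\nolimits_{B_\varepsilon(P)}|\theta|,\\
\text{(d)}\quad&\|\Gamma_k(\theta,\alpha)-\mathbb P\Gamma_k(\theta,\alpha)\|_p\le Ce^{C\gamma}(m/\sqrt n)\,L(\theta)L(\alpha)/k,\\
\text{(e)}\quad&\|U_n\theta-\theta(P)\|_p\le C\sigma+Ce^{C\gamma}(m/\sqrt n)^{1/2}L(\theta)/\sqrt n\qquad(p\ge4).
\end{aligned}$$

**Proof.** Each part is proved for all $P$ and $\varepsilon$ before it is used in the next.

(a) Separating the $m$-subsets that contain $k+1$ from the others gives

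$$U_{k+1}\theta-U_k\theta=\frac1{k+1}\,U_k\dot\theta_y\Big|_{y=X_{k+1}}.$$

Apply Lemma 10 to $\dot\theta_y$, with sample size $k$ and radius $\varepsilon/2$. Because $\tilde P$ does not depend on $y$, we may integrate over $y$ to get

$$\mathbb P|D_{k,i}\theta|^p\le e^{C\gamma}k^{-p}\sup_{Q\in B_{\varepsilon/2}(P)}\int|\dot\theta_y(Q)|^p\,P(dy).$$

For such $Q$ we have $P\le2Q$. Also $|\dot\theta_y(Q)|\le CmL(\theta)$, by Lemma 8(b) at $Q$ with radius $\varepsilon/2$. The integral is therefore at most $Cm^{p-2}L(\theta)^p$.

(b) By (F), $\Gamma_k(\theta,\alpha)=U_{k+1}\psi$ for a functional $\psi$ of degree $\min(2m,k+1)$. Part (a) at $Q$, with $p=2$ and radius $\varepsilon/2$, gives

$$|\psi(Q)|=|\mathbb P_Q\Gamma_k(\theta,\alpha)|\le Ce^{C\gamma}L(\theta)L(\alpha)/k\qquad\text{for }Q\in B_{\varepsilon/2}(P).\tag{7}$$

By Lemma 10, $\|\Gamma_k(\theta,\alpha)\|_p$ obeys a bound of the same form.

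The sequence $U_k\theta$ is a bounded reverse martingale for the exchangeable $\sigma$-fields, with limit $\theta(P)$. Its differences are $D_{k,k+1}\theta$, and their conditional variances are $\Gamma_k(\theta,\theta)/(k+1)$. Lemma 7 and part (a) give

$$\|U_n\theta-\theta(P)\|_p\le C\Big\|\sum_{k\ge n}\frac{\Gamma_k(\theta,\theta)}{k+1}\Big\|_{p}^{1/2}+Ce^{C\gamma}\Big(\frac m{\sqrt n}\Big)^{1-2/p}\frac{L(\theta)}{\sqrt n}.\tag{8}$$

Now (b) follows from the triangle inequality and $m/\sqrt n\le\gamma\le e^\gamma$.

(c) Combine (b) and Lemma 8(a), each with radius $\varepsilon/2$.

(d) Apply (c) to $\psi$, with sample size $k+1$ and radius $\varepsilon/2$, and use (7).

(e) The sum in (8) has expectation $\sigma^2$. By (d), it differs from $\sigma^2$ by at most $Ce^{C\gamma}(m/\sqrt n)L(\theta)^2/n$ in $L^p$. For the second term of (8), note that $1-2/p\ge1/2$. □

**Proof of Theorem 1.** Normalize so that $\theta(P)=0$ and $\sigma=1$. Then $L(\theta)=\Lambda\sqrt n$. Put $W=U_n\theta$ and $Q_s=(1-s)P+sQ$, and define

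$$\alpha(Q)=\int_0^1\theta(Q_s)\,\frac{ds}s=\sum_{j=1}^m\frac1j\binom mjQ^jh_{(j)}.$$

Thus the $j$th Hoeffding term of $U_n\alpha$ is $1/j$ times that of $W$.

We claim that $L(\alpha)\le2L(\theta)$. Let $Q\in B_\varepsilon(P)$, and let $a$ be bounded with $Qa=0$ and $Qa^2=1$. Then $Q_s\in B_\varepsilon(P)$ and $Q\le Q_s/s$. Differentiating $\alpha$ at $Q$ in the direction $aQ$ gives

$$\int a(y)\dot\alpha_y(Q)\,Q(dy)=\int_0^1\!\!\int a(y)\dot\theta_y(Q_s)\,Q(dy)\,ds\le\int_0^1s^{-1/2}L(\theta)\,ds,$$

which proves the claim.

Next let $A$ and $B$ be bounded symmetric functions of $n$ observations, with Hoeffding terms $A_j$ and $B_j$. In a sample of size $n+1$, write $A_{(i)}$ for the value without $X_i$ and $\bar A$ for the average of these values. By the bilinear form of (2), $\mathbb P\bar A_j\bar B_j=(1-j/(n+1))\,\mathbb PA_jB_j$. Hence

$$\mathbb P\sum_{i=1}^{n+1}(A_{(i)}-\bar A)B_{(i)}=(n+1)\big(\mathbb PAB-\mathbb P\bar A\bar B\big)=\sum_jj\,\mathbb PA_jB_j.$$

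Take $A=U_n\alpha$ and write $\Gamma=\Gamma_n(\theta,\alpha)$. The choice $B=W$ gives $\mathbb P\Gamma=1$. The choice $B=\phi(W)$, with $\phi$ as in Lemma 6, gives

$$\mathbb PW\phi(W)=\mathbb P\sum_iD_{n,i}\alpha\,\big[\phi(W_{(i)})-\phi(\bar W)\big],$$

where we used $\sum_iD_{n,i}\alpha=0$. Expand $\phi$ about $\bar W$, noting that $W_{(i)}-\bar W=D_{n,i}\theta$. This yields

$$|\mathbb P\phi'(W)-\mathbb PW\phi(W)|\le2\|D_{n,1}\theta\|_2+\|\Gamma-1\|_2+(n+1)\|D_{n,1}\alpha\|_2\,\|D_{n,1}\theta\|_4^2.$$

By parts (a) and (d) of Lemma 11, the right side is at most

$$Ce^{C\gamma}\frac m{\sqrt n}\,(\Lambda+\Lambda^2+\Lambda^3).$$

Part (b) shows that $1\le Ce^{C\gamma}\Lambda$, so the first two powers of $\Lambda$ can be absorbed into the third. This proves the first assertion.

For the second, $\hat\sigma^2=U_n\psi$, where $\psi(Q)=\mathrm{Var}_QU_n\theta$ has degree $2m$. Part (b) bounds $\psi$ by $Ce^{C\gamma}\Lambda^2$ on $B_{\varepsilon/2}(P)$. Part (c) finishes the proof. □

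**Proof of Theorem 3.** Consider a fixed linear combination of the $Z_n(t)$. If its limiting variance is zero, it tends to zero in probability. Otherwise $\Lambda=O(1)$ by condition 1, and Corollary 2 applies. So the finite-dimensional distributions converge, and it remains to prove asymptotic equicontinuity.

Fix a power of two $p>\max(4,V,13A)$, and put $a_n=n^{-1/13}$. Since $\gamma=o(\log n)$, we have $e^{C\gamma}(m/\sqrt n)^{1/2}\le n^{-1/12+o(1)}$. For large $n$, Lemma 11(e) therefore gives

$$\|Z_n(s)-Z_n(t)\|_p\le C\big(d(s,t)+a_n\big)\qquad\text{for all }s,t.$$

Let $\mathcal T_n'$ be a maximal $a_n$-separated subset of $\mathcal T_n$. On $\mathcal T_n'$ the increments have $L^p$ norm at most $2Cd(s,t)$, and $\int_0^1N(x,d,\mathcal T)^{1/p}dx$ is finite. The chaining inequality of van der Vaart and Wellner (1996, Theorem 2.2.4) shows that the modulus of continuity of $Z_n$ on $\mathcal T_n'$ tends to zero in $L^p$, uniformly in large $n$.

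Link each point of $\mathcal T_n$ to a nearest point of $\mathcal T_n'$. The largest increment over these links has $L^p$ norm $O(n^{A/p}a_n)=o(1)$. Equicontinuity thus extends to $\mathcal T_n$.

Finally, condition 3 implies

$$Z_n(t')-3b_n\le Z_n(t)\le Z_n(t'')+3b_n,$$

which extends it to $\mathcal T$. □

**Proof of Theorem 5(1).** At the sample size $k=m^3$, Lemma 11(b) gives $v_{k,j}\le CL(\theta)^2/k$. By (2),

$$v_{n,j}=v_{k,j}\binom kj\Big/\binom nj\le(ek/n)^jv_{k,j}.$$

Since $k/n=\gamma^2$, this is the stated bound. When $\gamma\to0$, summing it over $j\ge2$ gives $1-v_{n,1}/\sigma^2=O(\Lambda^2\gamma^2)$. □

## 6 Square-root technique

Divide $[0,1]$ into $K$ equal cells, and let $\hat f$ be the vector of observed relative frequencies. By (F), a polynomial of degree $m\le n$ in $\hat f$ is a U-statistic of degree $m$.

The polynomials we need are most easily written in terms of $u=(\sqrt{f_1},\dots,\sqrt{f_K})$, which lies on the unit sphere. Summing over all changes of sign removes the square roots, and the following weight keeps the unwanted signs from doing harm. Let $u_0=K^{-1/2}(1,\dots,1)$ and

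$$w(u)=\prod_{j=1}^K\Big(\frac{1+\sqrt K\,u_j}2\Big)^2.$$

For $\omega\in\{-1,1\}^K$, write $\omega u$ for the coordinatewise product.

**Lemma 12 (Sign weights)** *For every unit vector $u$ we have $\sum_\omega w(\omega u)\le1$. If also $|u-u_0|\le K^{-1/2}$, then $w(u)\ge1-K|u-u_0|^2$.*

**Proof.** The sum equals $\prod_j(1+Ku_j^2)/2$, a product of numbers whose average is one.

For the second claim put $z_j=\sqrt Ku_j-1$. Then $|z_j|\le1$ and $\sum z_j^2=K|u-u_0|^2=-2\sum z_j$. Since $\log(1+s)\ge s-s^2$ for $|s|\le1/2$,

$$\log w(u)\ge\sum_j(z_j-z_j^2/2)=-K|u-u_0|^2.\qquad\square$$

Let $x(u)$ be the projection of $u$ onto the orthogonal complement of $u_0$. For odd $\ell$, let $\chi_\ell$ be the polynomial of degree $(\ell-1)/2$ defined by

$$\chi_\ell(\sin^2\beta)=\frac{\sin\ell\beta}{\sin\beta}.$$

The next lemma is the heart of the construction. At the critical degree, a polynomial can send independent samples from any one distribution to nearly orthogonal vectors.

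**Lemma 13 (Nearly orthogonal features)** *Fix $a>0$ and put $K=\lceil m_n^*\rceil$. There is a constant $C_a$ such that, for all large $n$, some polynomial map $\Psi$ of degree at most $C_aK$, from the frequency vectors into a Euclidean space, has these properties:*

1. *$|\Psi|\le1$;*
2. *$|\Psi(\hat f)|\to1$ in probability under the uniform distribution;*
3. *$\mathbb P_Q\langle z,\Psi(\hat f)\rangle^2\le n^{-a}$ for every law $Q$ and every unit vector $z$.*

**Proof.** Let $t_*>0$ maximize $\sin^2t/t$. Put $\rho=\frac12\sqrt{K/n}$, and let $\ell$ be an odd integer nearest to $t_*/\rho$. Define

$$M=\max_{0<\beta\le\pi/2}\frac{\sin^2\ell\beta}{\ell\sin\beta},\qquad y(u)=\frac{\chi_\ell(|x(u)|^2)^2}{M\ell}\,x(u).$$

Because $0\le1/\sin\beta-1/\beta\le1$ on $(0,\pi/2]$, we have $M=\sin^2t_*/t_*+O(1/\ell)$ and $M>2/3$. If $|x(u)|=\sin\beta$ with $0<\beta\le\pi/2$, then

$$|y(u)|=\frac{\sin^2\ell\beta}{M\ell\sin\beta}\le1.\tag{9}$$

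Let $r=2\lceil b\log n\rceil$, where $b$ will be chosen in terms of $a$, and set

$$\Psi(f)=\sum_\omega w(\omega u)\,y(\omega u)^{\otimes r}.$$

This is a polynomial in $u$ that is even in each coordinate. It is therefore a polynomial in $f$, of degree at most $K+r\ell$. Since $\sqrt{n/K}\,\log n\le K$, the degree is at most $C_aK$. Property 1 follows from Lemma 12.

Let $\mathcal N$ be the set of unit vectors within distance $5/\ell$ of $u_0$. A unit vector outside $\mathcal N\cup-\mathcal N$ has $|x|\ge3/\ell$, and hence $|y|\le1/2$ by (9). For large $n$ we have $5/\ell\le\frac12K^{-1/2}$, so every coordinate of a point of $\mathcal N$ lies between $\frac12K^{-1/2}$ and $\frac32K^{-1/2}$. When $u\ge0$, it follows that $\omega u\notin\pm\mathcal N$ unless all the signs in $\omega$ agree. As $r$ is even,

$$\big|\Psi(f)-(w(u)+w(-u))\,y(u)^{\otimes r}\big|\le2^{-r}.\tag{10}$$

*Property 2.* Under the uniform distribution, Pearson's statistic $Y=nK\sum_j(\hat f_j-1/K)^2$ has mean $K-1$ and variance at most $2K$. Also $\max_j|K\hat f_j-1|\le\sqrt{KY/n}=O_P(K/\sqrt n)$. Hence

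$$|u-u_0|^2=\frac Y{4n}\big(1+O_P(K/\sqrt n)\big)=\rho^2\big(1+O_P(n^{-1/7})\big).$$

It follows that $\ell\beta=t_*+O_P(n^{-1/7})$. By (9), $|y(u)|=1-O_P(n^{-1/7})$, so $|y(u)|^r\to1$ in probability. Lemma 12 gives $w(u)\ge1-O_P(K^2/n)$. Property 2 now follows from (10).

*Property 3.* Let $y$ and $y'$ be the values of $y(u)$ for two independent samples from $Q$. The largest eigenvalue of a second moment matrix is at most its Hilbert–Schmidt norm, so

$$\mathbb P_Q\langle z,y^{\otimes r}\rangle^2\le\big(\mathbb P_Q\langle y,y'\rangle^{2r}\big)^{1/2}.\tag{11}$$

Fix $y'$ and a constant $0<\delta\le1/2$, and consider the event $\langle y,y'\rangle^2>1-\delta^2$. On this event $|y|>1/2$, so $u\in\mathcal N$. Moreover $x(u)$ lies within $5\delta/\ell$ of the segment of length $10/\ell$ centered at the origin in the direction of $y'$. Thus $x(u)$ lies in one of at most $\delta^{-1}+2$ fixed balls of radius $10\delta/\ell$.

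For $u,\tilde u\in\mathcal N$ we have $|u-\tilde u|\le2|x(u)-x(\tilde u)|$, and the corresponding vectors of cell counts differ by at most $3nK^{-1/2}|u-\tilde u|$. The count vectors belonging to one ball therefore lie in a ball of radius $C_1\delta\sqrt n$ in $\mathbb R^K$. By a comparison of volumes, for large $n$ their number is at most

$$(2\pi e/K)^{K/2}\big(C_1\delta\sqrt n+\sqrt K\big)^K\le\big(C_2\delta\sqrt{n/K}\big)^K,$$

where $C_1$ and $C_2$ are absolute constants.

Each of these count vectors $(N_j)$ has $N_j\ge n/(4K)$ for all $j$. Whatever $Q$ is, Stirling's formula bounds its probability by

$$\frac{n!}{\prod_jN_j!}\prod_j\Big(\frac{N_j}n\Big)^{N_j}\le e\sqrt n\prod_j(2\pi N_j)^{-1/2}\le e\sqrt n\,(K/n)^{K/2}.$$

Choose $\delta$ so that $C_2\delta\le1/2$. Then, uniformly in $Q$,

$$\mathbb P_Q\langle y,y'\rangle^{2r}\le(1-\delta^2)^r+O(\sqrt n\,2^{-K}).$$

With (10) and (11), this proves property 3 once $b$ is large enough. □

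**Lemma 14 (Polynomial limits)** *For every polynomial $\phi$ there are U-statistics $Y_n$ of degree at most $C_\phi m_n^*$ with the following properties. Under the uniform distribution, $Y_n$ converges to $\phi(\xi)$ in distribution and in its first two moments. Moreover,*

$$\limsup_n\ \sup_Q\mathbb P_QY_n^2\le\sup_{0\le s\le1}\mathbb P\phi(s\xi)^2.$$

**Proof.** Let $\phi$ have degree at most $d$, where $d\ge1$, and take $a=2d$ in Lemma 13. Let $G$ be a standard Gaussian vector in the target space of $\Psi$, and put $Z=\langle G,\Psi(\hat f)\rangle$. We show that $Y_n=\phi(Z)$ works for most values of $G$.

Fix $Q$ and an integer $1\le q\le2d$. By properties 1 and 3, $\langle z,\Psi\rangle$ has $L^q(Q^n)$ norm at most $1/n$ for every unit vector $z$. So the $L^q(Q^n)$ norm $H$ of the positive part of $Z$ is a $(1/n)$-Lipschitz function of $G$.

By Gaussian concentration, $H$ is within $n^{-1/2}$ of its mean, except for a set of $G$ of probability at most $2e^{-n/2}$. The same inequality shows that this mean is within $O(1/n)$ of the $q$th root of the mean of $H^q$. By Fubini's theorem, the mean of $H^q$ is $\mathbb P_Q(|\Psi|\xi)_+^q$, which is bounded. The negative part of $Z$ is treated in the same way. Outside an event of probability $4e^{-n/2}$ we therefore have

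$$\mathbb P_QZ^q=\mathbb P_Q(|\Psi|\xi)^q+O(n^{-1/2}),\tag{12}$$

with an implied constant depending only on $d$.

Only the cell probabilities of $Q$ matter. There are $e^{o(n)}$ probability vectors whose coordinates are multiples of $n^{-d-3}$. So with probability tending to one, (12) holds for all of them and for all $q\le2d$. There are also at most $(n+1)^K=e^{o(n)}$ count vectors, so with probability tending to one, $|Z|\le\sqrt n$ for every sample. Under any $Q$, the law of the counts is within total variation distance $n^{-d-1}$ of its law under one of the grid vectors. Hence (12) holds uniformly over all $Q$.

Finally, let $g$ be bounded and Lipschitz. Under the uniform distribution, $\mathbb Pg(Z)$ is an $O(1/n)$-Lipschitz function of $G$. Its mean $\mathbb Pg(|\Psi|\xi)$ tends to $\mathbb Pg(\xi)$ by property 2. Using a countable convergence-determining family of such $g$, we can choose one value of $G$ for each $n$ so that $Z$ converges in distribution to $\xi$ and (12) holds uniformly. All the assertions follow, because $\phi$ and $\phi^2$ have degree at most $2d$ and $|\Psi|\le1$. □

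**Proof of Theorem 4.** For part 1, apply Lemma 14 to $\phi(z)=z^3/\sqrt{15}$. This polynomial has $\mathbb P\phi(\xi)=0$ and $\mathbb P\phi(s\xi)^2=s^6$.

For part 2, any limit of standardized variables has mean zero and variance at most one. Conversely, let $\nu$ have mean zero and variance one. In the Appendix we construct polynomials $\phi_i$ such that $\phi_i(\xi)$ converges to $\nu$ in distribution and in its first two moments, and

$$\sup_{0\le s\le1}\mathbb P\phi_i(s\xi)^2\to1.\tag{13}$$

Since $m/m_n^*\to\infty$, for each fixed $i$ the statistics of Lemma 14 eventually have degree at most $m$. Letting $i$ increase slowly enough with $n$ shows that $\nu$ is attainable.

The same diagonal argument shows that the attainable laws form a weakly closed set. Every law with mean zero and variance less than one is a weak limit of laws with mean zero and variance one, so these laws are attainable too. □

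**Proof of Theorem 5(2).** Fix $r\ge2$. In this proof, constants may depend on $r$. Let $K=\ell$ be the largest odd integer not exceeding $m/(2r)$, and let the sample space be $\{1,\dots,K\}$.

There is a symmetric $r$-tensor $A$ on the orthogonal complement of $u_0$ such that

$$|\langle A,x^{\otimes r}\rangle|\le1\ \text{ for }|x|\le1,\qquad|A|^2\ge cK^{r-1}.$$

To find one, symmetrize a standard Gaussian tensor and rescale. Before rescaling, its squared norm is chi-squared with $\binom{K+r-2}r$ degrees of freedom. Its expected supremum on the unit sphere is $O(\sqrt K)$, by the Sudakov–Fernique inequality and the bound $|x^{\otimes r}-\tilde x^{\otimes r}|^2\le r|x-\tilde x|^2$ for unit vectors.

For a probability vector $f$ with square root $u$, define

$$\theta(f)=\sum_\omega w(\omega u)^r\,\chi_\ell(|x(\omega u)|^2)^r\,\langle A,x(\omega u)^{\otimes r}\rangle.$$

This is a polynomial in $f$ of degree at most $rK+r\ell/2\le m$. Since $|x|\,|\chi_\ell(|x|^2)|\le1$, Lemma 12 gives $|\theta|\le1$. By Lemma 8(a) and part 1 of the theorem, at every distribution

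$$v_{n,1}+\dots+v_{n,r-1}\le C\gamma^{2r-4}m^2/n.\tag{14}$$

Now take $f_j=(1+ta_j)/K$ with $\sum a_j=0$, and let $t\to0$. Every term in which $\omega$ has a negative coordinate is $O(t^{2r})$. Since $\chi_\ell(0)=\ell$,

$$\theta(f)=t^r(\ell/2)^rK^{-r/2}\langle A,a^{\otimes r}\rangle+O(t^{r+1}).$$

Comparison with (1) shows that at the uniform distribution $\binom mrh_{(r)}=(\ell/2)^rK^{r/2}A$. By (2), at that distribution

$$v_{n,r}=\binom nr^{-1}(\ell/2)^{2r}|A|^2\ge c\,\gamma^{2r-2}m^2/n.$$

The maximal variance is at least this large. At a maximizing distribution, (14) shows that the terms of order less than $r$ carry a share $O(\gamma^{-2})$ of the variance. Since $\gamma\to\infty$, we finish by letting $r$ increase slowly with $n$. □

## 7 Appendix

**Proof of Lemma 9** Choose distinct integers $j_0,\dots,j_{m-1}$ in $\{1,\dots,k\}$. Lagrange interpolation gives the required identity with weights

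$$\lambda_{j_i}=\prod_{l\ne i}(1-j_l/j_i)^{-1},$$

all other weights being zero.

If $k<4m$, use the integers $1,\dots,m$. Then

$$\sum_j|\lambda_j|=\sum_{j=1}^m\frac{j^{m-1}}{(j-1)!\,(m-j)!}\le\frac{(2m)^{m-1}}{(m-1)!}\le e^{2m},$$

and $2m\le4\sqrt{m^3/k}$.

If $k\ge4m$, put $s=2\sqrt{m^3/k}$ and $t_i=s^2+i^2$. Define $j_0=k$ and $j_i=\lfloor j_{i-1}t_{i-1}/t_i\rfloor$. Then $j_it_i\ge j_{i-1}t_{i-1}-t_i$, so for $i<m$

$$j_it_i\ge ks^2-m(s^2+m^2)\ge ks^2/2>0.$$

The $j_i$ are thus positive and strictly decreasing. Since $j_it_i$ is nonincreasing, $|1-j_l/j_i|\ge|1-t_i/t_l|$ for all $l\ne i$. Therefore

$$|\lambda_{j_i}|\le\prod_{l\ne i}\frac{s^2+l^2}{|l^2-i^2|}.$$

Let $B=\prod_{l\ge1}(1+s^2/l^2)=\sinh(\pi s)/(\pi s)$. The bound for $i=0$ is at most $B$. For $i\ge1$ we have

$$\prod_{1\le l<m,\ l\ne i}\frac{l^2}{|l^2-i^2|}=\frac{2\,((m-1)!)^2}{(m-1-i)!\,(m-1+i)!}\le2,$$

so that

$$|\lambda_{j_i}|\le\frac{s^2}{i^2}\cdot\frac{2B}{1+s^2/i^2}=\frac{2Bs^2}{s^2+i^2}.$$

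Summing over $i$ gives $\sum_j|\lambda_j|\le B\,\pi s\coth(\pi s)=\cosh(\pi s)\le e^{\pi s}$. □

**Proof of (13)** Approximate the quantile function of $\nu$ in $L^2[0,1]$ by a continuous function $g$ of period one. For $\lambda>0$ put

$$\varphi_\lambda(z)=\min(1,\lambda|z|)\,g(\lambda\log|z|),\qquad\varphi_\lambda(0)=0.$$

This function is bounded and continuous.

Since $\log|\xi|$ has a density, the fractional part of $\lambda\log|\xi|$ converges to the uniform law in total variation as $\lambda\to\infty$. Replacing $\xi$ by $s\xi$ only rotates this fractional part, so the convergence is uniform in $s>0$. Hence $\varphi_\lambda(\xi)$ converges boundedly in distribution to the law of $g$ under Lebesgue measure, and

$$\limsup_{\lambda\to\infty}\ \sup_{0\le s\le1}\mathbb P\varphi_\lambda(s\xi)^2\le\int_0^1g^2.$$

It remains to approximate a bounded continuous function $\varphi$ by polynomials in the norm $\sup_{0\le s\le1}\|\varphi(s\xi)\|_2$. By Fejér's theorem, $\varphi$ can be approximated uniformly on any long interval by a trigonometric polynomial that is bounded on the whole line by $\sup|\varphi|$. The Taylor sums of that trigonometric polynomial converge locally uniformly and are dominated by a function of the form $Ce^{C|z|}$. Both approximations therefore hold in the stated norm. Letting $g$ tend to the quantile function gives the polynomials $\phi_i$. □
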